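# An Elementary Proof of Exact Recovery for Input Pattern Assisted Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi, Zhang, Jin, Qian and Jain (2013) state that trace norm minimization recovers a partition of $n$ objects from $O(\log n)$ random pairwise constraints, provided the cluster membership vectors lie in a known feature subspace. Existing proofs of such guarantees rely on matrix concentration inequalities or on combinatorial moment expansions. We give a short, self-contained proof that needs neither and does not split the sample. The key idea is to measure a random matrix by its action on low-degree polynomials of the sample. The one estimate required then follows from an integration by parts and the Cauchy–Schwarz inequality. After a necessary correction to the coherence factor, we obtain the theorem with its stated constant and probability. We also show that its second logarithmic factor can be removed.

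## 1. Introduction

Semi-supervised clustering groups objects using both their features and a few must-link and cannot-link constraints. Yi et al. (2013) treat the constraints as observed entries of a low rank similarity matrix, and complete that matrix inside the span of $k$ singular vectors of the data. Their main theorem says that, for $r$ clusters and bounded coherence, $O(rk\log(2k/r)\log n)$ random constraints give exact recovery.

Guarantees of this kind are proved by approximating a matrix with one supported on the sample, then approximating the error, and so on. The difficulty is that the error depends on the sample. The known remedies have two drawbacks. First, drawing a fresh batch at each step costs a logarithmic factor and calls for several concentration estimates. Second, avoiding that factor has required further machinery: either U-statistics with a noncommutative Rosenthal inequality, or an expansion of traces over set partitions.

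In this work we use a seminorm in which the dependence does no harm. One approximation step contracts this seminorm for *every* random matrix, however it depends on the sample (Lemma 2). The step can therefore be repeated on a single sample, and Markov's inequality finishes the proof. The same estimate gives uniqueness, so no separate isometry lemma is needed.

Two statements of Yi et al. are false as printed. In their exact recovery theorem, the coherence must be squared. In their noisy recovery theorem, the error is incorrectly normalized. Section 3.2 gives the counterexamples and the corrected statements, both of which we prove.

## 2. Related work

Existing analyses fall into two groups, according to whether they split the sample. Both use the dual certificates of Candès & Recht (2009).

The first group follows the golfing scheme (Gross, 2011; Recht, 2011), which applies Bernstein inequalities to independent batches. Yi et al. (2013) and Xu et al. (2013) adapt it to side information, and the former refer to Recht for their probabilistic estimates. Chen (2015) points out that these estimates give a sample size quadratic in $r$ for similarity matrices. By also tracking row and column norms, he obtains $O(rk\log(2k)\log n)$ at bounded coherence. This is weaker than the bound stated by Yi et al. when $k/r$ grows slowly. Ding & Chen (2020) combine sample splitting with a leave-one-out analysis.

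The second group reuses the whole sample, following Candès & Tao (2010). Two recent papers reach a single logarithm in this way for matrix completion without side information. Hariri (2026) bounds the trace moments of a Neumann series using cumulants, set partitions and a graph count. Yan et al. (2026), the work closest to ours, build the certificate from U-statistics. They represent each degree by its own random batching, iterate the noncommutative Rosenthal inequality of Junge & Zeng (2013) in a norm that varies with the degree, and add a matrix Chernoff bound for injectivity. In our proof, Lemmas 1 and 2 take the place of all these steps.

Several of our ingredients are borrowed:

- The residual recursion and the inexact certificate are due to Gross.
- Tracking rows, columns and entries together is due to Chen.
- Taking a moment of order inversely proportional to the degree is due to Candès and Tao.
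- Deleting a pair before using it plays the role of the distinct labels of Yan et al.
- Inequality (6) is the standard bound of total influence by degree (O'Donnell, 2014). Identity (8) is the integration by parts formula for Bernoulli variables (Privault, 2008).
- The three terms in (9) correspond to the creation, annihilation and conservation operators of Hudson & Parthasarathy (1984). Hariri (2026, Lemma A.1) uses a similar triple, credited there to Albar, Junge and Zhao, to bound the coefficient of a single partition.

Our contribution is the contraction in a low-degree seminorm, and the proof that results from it.

## 3. Semi-supervised Clustering by Matrix Completion

We first fix the setting and then state the guarantees.

### 3.1. The Framework

Consider $n\ge2$ objects in $r$ clusters, with membership vectors $\mathbf u_1,\dots,\mathbf u_r\in\{0,1\}^n$ and smallest cluster size $n_{\min}$. The similarity matrix is $S=\sum_c\mathbf u_c\mathbf u_c^\top$. The constraints reveal its entries on a set $\Omega\subseteq[n]\times[n]$, and $\mathcal R_\Omega$ sets all other entries of a matrix to zero. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $|\cdot|_{tr}$ for the spectral, Frobenius and trace norms.

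The features supply a matrix $Z\in\mathbb R^{n\times k}$ with orthonormal columns, where $k\ge r$. The assumption of Yi et al. is

**A1** Every $\mathbf u_c$ belongs to the range of $Z$.

Under **A1** we have $S=ZM_*Z^\top$ with $M_*=Z^\top SZ$. The recovery program is

$$\min_{M\in\mathbb R^{k\times k}}|M|_{tr}\quad\text{s. t.}\quad\mathcal R_\Omega(ZMZ^\top)=\mathcal R_\Omega(S).\tag{1}$$

The coherence measures are

$$\mu(Z)=\frac nk\max_i[ZZ^\top]_{ii},\qquad\mu(S)=\frac n{rn_{\min}},\qquad\mu_0=\max(\mu(Z),\mu(S)).\tag{2}$$

Let $P=ZZ^\top$ and $S_*=PSP$, and assume $S_*\neq0$. Let $\Pi$ be the orthogonal projection onto the range of $S_*$, and put

$$\rho=\max_i\Pi_{ii},\qquad\tau=\max_iP_{ii}.$$

Then $1/n\le\rho\le\tau\le1$. Under **A1** we have $S_*=S$, $\rho=1/n_{\min}$ and $n^2\rho\tau=\mu(S)\mu(Z)rk$.

### 3.2. Recovery Guarantees

The following is Theorem 1 of Yi et al., with the coherence factor corrected.

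**Theorem 1.** *Fix $\beta>2$ and let*

$$a=\tfrac12(1+\log_2k-\log_2r),\qquad B=\frac{512\beta}3\,\mu_0^2\,rk\ln n.$$

*Assume* **A1**, *and let $\Omega$ be a uniformly random set of $m\ge aB$ pairs. Then $M_*$ is the unique minimizer of (1) with probability at least $1-4(a+1)n^{1-\beta}-2an^{2-\beta}$.*

**Remark.** The printed theorem has $\mu_0$ in place of $\mu_0^2$, although condition (12) of that paper has the square. Its definitions also square $[ZZ^\top]_{ii}$ and take the square root of $\mu(S)$, both of which can only decrease $\mu_0$. We use the standard $\mu(Z)$, and the form of $\mu_0$ found in its Section 4.

The correction is necessary. Take $k=r=2$ and a second cluster of size $\sqrt n$, and let $Z$ consist of the normalized membership vectors. Then $\mu_0=\sqrt n/2$. A sample of size $o(n)$ contains no pair from inside the small cluster with probability $1-o(1)$. In that event $S-\mathbf u_2\mathbf u_2^\top$ is feasible and has smaller trace norm than $S$. So the theorem fails for every exponent of $\mu_0$ below $2$.

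We derive Theorem 1 from a result without the factor $a$. It is stated for independent sampling, again with $\beta>2$:

**A2** Each pair belongs to $\Omega$ independently with probability $p$, where $578\,\rho\tau L\le p<1$ and $L=\lceil\beta\log_2n\rceil$.

**Theorem 2.** *Under* **A1** *and* **A2**, *$M_*$ is the unique minimizer of (1) with probability at least $1-n^{1-\beta}$.*

Thus $O(\mu(S)\mu(Z)rk\log n)$ constraints suffice.

When **A1** fails, Yi et al. use the estimate $\widehat S=Z\widehat MZ^\top$, where $\widehat M$ solves

$$\min_M\ |M|_{tr}+\frac C2\|\mathcal R_\Omega(ZMZ^\top-S)\|_F^2.\tag{3}$$

Their Theorem 2 asserts that $\|\widehat S-S\|_F\le\nu(k,r)\mathcal E$, where $\mathcal E=\max_c|\mathbf u_c-P\mathbf u_c|/n$ and $\nu(k,r)=O(\sqrt{kr})$. For fixed $k,r$ and large $n$ this is impossible unless $\mathcal E=0$, because

$$\|\widehat S-S\|_F\ge\|(I-P)S\|_F\ge n\sqrt{n_{\min}}\,\mathcal E.$$

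We replace it by a bound in terms of the sampled approximation error. Write $\|A\|_\Omega=p^{-1/2}\|\mathcal R_\Omega(A)\|_F$, so that $\mathbb E\|A\|_\Omega^2=\|A\|_F^2$ for fixed $A$.

**Theorem 3.** *Under* **A2**, *the following holds with probability at least $1-n^{1-\beta}$. For every positive $\eta\ge\|S-S_*\|_\Omega$, each solution of (3) with $C=9\sqrt{n\rho}/(p\eta)$ satisfies*

$$\|\widehat S-S\|_F\le\|S-S_*\|_F+156\sqrt{\mu(Z)k}\;\eta.$$

Here $C$ is tuned to $\eta$, and $\rho$ measures the coherence of $S_*$ rather than that of $S$. The appendix of Yi et al. treats $\sqrt r\,\mathcal E$ as the size of $S-S_*$. With that substitution and bounded coherence, our bound has the order of $\nu(k,r)\mathcal E$. Theorem 3 is proved in Appendix A and is not used elsewhere.

## 4. Analysis

Let $Q=P-\Pi$, and define two orthogonal projections on $n\times n$ matrices:

$$P_T(A)=PA\Pi+\Pi AQ,\qquad P_{T^\perp}(A)=QAQ.$$

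Their sum is $PAP$. We will often use the following consequences of the Cauchy–Schwarz inequality:

$$|v_i|\le\sqrt\tau\,|v|\ \text{ if }v=Pv,\qquad|v_i|\le\sqrt\rho\,|v|\ \text{ if }v=\Pi v.\tag{4}$$

In Sections 4.1–4.3 we assume **A2** and set

$$d=2L,\qquad\epsilon=\sqrt{\rho\tau d/p}\le\tfrac1{17},\qquad\text{so that}\quad2\epsilon+\epsilon^2\le\tfrac18.$$

We first introduce the seminorm, then show that one approximation step contracts it, and finally repeat the step.

### 4.1. A Low-degree Seminorm

Every function of $\Omega$ is a multilinear polynomial in the indicators $\chi_\omega=\mathbf 1\{\omega\in\Omega\}$. Call a random vector or scalar $f$ a *test vector* if its coordinates have degree at most $d$, and write $\|f\|_2=(\mathbb E|f|^2)^{1/2}$. For a random matrix $X$ of any shape, define

$$[\![X]\!]=\sup\big\{\mathbb E\,f^\top Xg:\ f,g\text{ test vectors},\ \|f\|_2,\|g\|_2\le1\big\}.$$

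This seminorm is invariant under transposition and equals $\|X\|$ when $X$ is deterministic. For deterministic $A$ and $A'$,

$$[\![AXA']\!]\le\|A\|\,[\![X]\!]\,\|A'\|.\tag{5}$$

**Lemma 1.** *Let $X$ have $c$ columns and entries of degree at most $s$, where $1\le s\le d$. If $[\![X]\!]\le t$ with $t>0$, then $\Pr(\|X\|>2^st)\le c\,4^{s-d-1}$.*

*Proof.* If $g$ and $Xg$ are both test vectors, the choice $f=Xg$ shows that $\|Xg\|_2\le t\|g\|_2$. The same holds for $X^\top$.

Let $\ell=\lfloor d/s\rfloor$, and apply the alternating product $\cdots XX^\top X$ of $\ell$ factors to each of the $c$ coordinate vectors. The degree never exceeds $d$, so

$$\mathbb E\|X\|^{2\ell}\le\mathbb E\|\cdots XX^\top X\|_F^2\le c\,t^{2\ell}.$$

Now use Markov's inequality and $s\ell\ge d-s+1$. ∎

Let $\partial_\omega f(\Omega)=f(\Omega\cup\{\omega\})-f(\Omega)$. This operation does not increase the degree, and every test vector satisfies

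$$\sum_\omega\|\partial_\omega f\|_2^2\le\frac dp\,\|f\|_2^2.\tag{6}$$

To see both facts, expand $f$ in the orthonormal polynomials $\psi_J=\prod_{\omega\in J}(\chi_\omega-p)/\sqrt{p(1-p)}$ with $|J|\le d$. If $\omega\notin J$, then $\partial_\omega\psi_J=0$. Otherwise

$$\partial_\omega\psi_J=\frac{1-\chi_\omega}{\sqrt{p(1-p)}}\,\psi_{J\setminus\{\omega\}}.$$

For fixed $\omega$, these functions are orthogonal and have squared norm $1/p$. Summing over $\omega$ counts each $J$ at most $d$ times.

### 4.2. The Contraction

For a random $n\times n$ matrix $W=W(\Omega)$, define $\mathcal DW$ entrywise by

$$(\mathcal DW)_\omega=\Big(1-\frac{\chi_\omega}p\Big)\,W_\omega(\Omega\setminus\{\omega\}).\tag{7}$$

For deterministic $W$, this is the usual sampling error $W-p^{-1}\mathcal R_\Omega(W)$. In general, $\mathcal DW$ agrees with $W$ outside $\Omega$, and its degree exceeds that of $W$ by at most one. Moreover, every random scalar $h$ satisfies

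$$\mathbb E[(\mathcal DW)_\omega\,h]=-\mathbb E[W_\omega\,\partial_\omega h].\tag{8}$$

Indeed, conditionally on $\Omega'=\Omega\setminus\{\omega\}$, both sides equal $(1-p)W_\omega(\Omega')\big(h(\Omega')-h(\Omega'\cup\{\omega\})\big)$.

We measure the rows, columns and entries of $W$ by

$$N(W)=\max_{i,j}\ \max\left\{\frac{[\![\mathbf e_i^\top W]\!]}{\sqrt\rho},\ \frac{[\![W\mathbf e_j]\!]}{\sqrt\rho},\ \frac{[\![W_{ij}]\!]}{\rho}\right\}.$$

**Lemma 2.** *For every random matrix $W$, the matrix $G=\mathcal DW$ satisfies*

$$[\![PGP]\!]\le\tfrac18N(W),\qquad N(P_T(G))\le\tfrac14N(W).$$

*Proof.* By homogeneity, assume $N(W)\le1$. Let $f,g$ be test vectors in $\mathbb R^n$ with $\|f\|_2,\|g\|_2\le1$. By (8) and the product rule for differences,

$$-\mathbb E\,f^\top Gg=\sum_{i,j}\mathbb E\,W_{ij}\big[(\partial_{ij}f_i)g_j+f_i(\partial_{ij}g_j)+(\partial_{ij}f_i)(\partial_{ij}g_j)\big]=:I_1+I_2+I_3.\tag{9}$$

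Put $x^2=\sum_{i,j}\|\partial_{ij}f_i\|_2^2$ and $y^2=\sum_{i,j}\|\partial_{ij}g_j\|_2^2$. In $I_1$, column $j$ of $W$ is paired with the test vectors $(\partial_{ij}f_i)_i$ and $g_j$. Hence

$$|I_1|\le\sqrt\rho\sum_j\Big(\sum_i\|\partial_{ij}f_i\|_2^2\Big)^{1/2}\|g_j\|_2\le\sqrt\rho\,x.$$

In the same way, the row bounds give $|I_2|\le\sqrt\rho\,y$, and the entry bounds give $|I_3|\le\rho xy$. We use these estimates twice.

*(i)* Suppose $f=Pf$ and $g=Pg$. By (4) and (6), $x,y\le\sqrt{\tau d/p}=\epsilon/\sqrt\rho$. Therefore $[\![PGP]\!]\le2\epsilon+\epsilon^2\le1/8$.

*(ii)* Suppose $g=\Pi g$ and $f=\phi v$, where $\phi$ is a scalar and $v=Pv$ is a deterministic unit vector. We still have $x\le\epsilon/\sqrt\rho$, and now $y\le\sqrt{\rho d/p}=\epsilon/\sqrt\tau$. For $I_1$ we use the entry bounds instead:

$$|I_1|\le\rho\sum_{i,j}\|\partial_{ij}\phi\|_2\,|v_i|\,\|g_j\|_2\le\rho\sqrt{d/p}=\epsilon\sqrt{\rho/\tau}.$$

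The three terms sum to at most $(2\epsilon+\epsilon^2)\sqrt{\rho/\tau}$. Therefore $[\![v^\top G\Pi]\!]\le\frac18\sqrt{\rho/\tau}$.

Since $|P\mathbf e_i|\le\sqrt\tau$, (ii) bounds the rows of $PG\Pi$. Multiplying the bounds of (i) and (ii) on the right by $\Pi\mathbf e_j$, which has length at most $\sqrt\rho$, bounds its columns and entries by (5):

$$[\![\mathbf e_i^\top PG\Pi]\!]\le\frac{\sqrt\rho}8,\qquad[\![PG\Pi\mathbf e_j]\!]\le\frac{\sqrt\rho}8,\qquad[\![\mathbf e_i^\top PG\Pi\mathbf e_j]\!]\le\frac\rho8.$$

Thus $N(PG\Pi)\le1/8$. Exchanging rows and columns, and using $Q\mathbf e_j$ in place of $P\mathbf e_i$, gives $N(\Pi GQ)\le1/8$. Adding the two bounds proves the lemma. ∎

### 4.3. Proof of Theorem 2

Extend an orthonormal basis of the range of $\Pi$ to one of the range of $P$. Consider the products $vw^\top$ of basis vectors with at least one factor in the range of $\Pi$. They form an orthonormal basis of the range of $P_T$. Let $\mathcal W$ consist of $\Pi$ and the corresponding matrices $\sqrt\rho\,vw^\top$. It has at most $n^2+1$ members, and each has $N\le1$ by (4).

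For each $W_0\in\mathcal W$ and $s=1,\dots,L$, define

$$G_s=\mathcal DW_{s-1},\qquad W_s=P_T(G_s).$$

The matrix $G_s$ has degree at most $s$, and Lemma 2 gives $[\![PG_sP]\!]\le\frac12\,4^{-s}$. By Lemma 1,

$$\|PG_sP\|\le2^{-s-1}\qquad\text{for all }W_0\in\mathcal W\text{ and }s\le L,\tag{10}$$

except with probability at most

$$(n^2+1)\,n\sum_{s=1}^L4^{s-2L-1}\le n^34^{-L}\le n^{1-\beta}.$$

Fix a sample for which (10) holds. Let $F=PFP$ and $H=P_{T^\perp}(F)$. Then $\langle G_s,F\rangle=\langle W_s,F\rangle+\langle PG_sP,H\rangle$. Writing $Y_s=W_{s-1}-G_s$, which is supported on $\Omega$, and summing over $s$ gives

$$\langle W_0,F\rangle=\sum_{s=1}^L\langle Y_s,F\rangle+\sum_{s=1}^L\langle PG_sP,H\rangle+\langle PG_LP,P_T(F)\rangle.\tag{11}$$

Let $O=QOQ$ be the partial isometry in the polar decomposition of $H$. Since $\|\Pi+O\|\le1$ and $S_*$ is positive semidefinite,

$$|S_*+F|_{tr}\ge\langle\Pi+O,S_*+F\rangle=|S_*|_{tr}+\langle\Pi,F\rangle+|H|_{tr}.\tag{12}$$

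Now let $M$ be a minimizer of (1), and take $F=Z(M-M_*)Z^\top$. This matrix vanishes on $\Omega$, so the first sum in (11) is zero. Put $\gamma=\max_{W_0\in\mathcal W}|\langle W_0,F\rangle|$. Expanding $P_T(F)$ in the basis above,

$$|P_T(F)|_{tr}\le\sqrt n\,\|P_T(F)\|_F\le\sqrt n\cdot\frac{n\gamma}{\sqrt\rho}\le n^2\gamma\le2^L\gamma.$$

So (10) and (11) give $\gamma\le\frac12(1-2^{-L})|H|_{tr}+\frac12\gamma$, that is,

$$\gamma\le(1-2^{-L})|H|_{tr}.$$

Since $\Pi\in\mathcal W$, (12) yields $|M|_{tr}\ge|M_*|_{tr}+2^{-L}|H|_{tr}$. As $M_*$ is feasible, this forces $H=0$. Then $\gamma=0$, so $P_T(F)=0$ as well. Hence $F=0$ and $M=M_*$. ∎

### 4.4. Proof of Theorem 1

It remains to change the sampling model and match the stated constant. The case $m=n^2$ is trivial, so assume $m<n^2$.

*Case $k/r\ge800$.* Here $512a/3>900$ and $\beta\log_2n>19$. Hence $578L\le578\cdot\frac{20}{19}\beta\log_2n<900\beta\ln n$, and $p=m/n^2$ satisfies **A2**.

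We now use the standard reduction of Candès et al. (2006). Adding constraints preserves unique recovery, so the failure probability for a uniform set is nonincreasing in its size. A binomial variable with integer mean $m$ is at most $m$ with probability at least $1/2$ (Kaas & Buhrman, 1980). The failure probability at size $m$ is therefore at most twice that under **A2**, and so at most $2n^{1-\beta}$.

*Case $k/r\le800$.* The inequality $t\le\frac{256}3\log_2(2t)$ holds at $t=1$ and $t=800$, and hence between them by concavity. Taking $t=k/r$ gives $m\ge\beta(n\tau)^2\ln n$. We show that this many constraints leave only one feasible point.

Reveal the pairs one at a time, and let $V$ be the space of matrices $F=PFP$ that vanish on the pairs revealed so far. The squared norms of the projections of the $\mathbf e_i\mathbf e_j^\top$ onto $V$ sum to $\dim V$, and each is at most $\tau^2$. So at least $\dim V/\tau^2$ unrevealed pairs would lower the dimension. Each step therefore multiplies $\mathbb E\dim V$ by at most $1-(n\tau)^{-2}$. After $m$ steps,

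$$\Pr(V\ne0)\le k^2e^{-m/(n\tau)^2}\le n^{2-\beta}\le2an^{2-\beta}.\qquad∎$$

## 5. Conclusions

We have proved the exact recovery theorem of Yi et al., with its coherence factor corrected, from a single contraction estimate. The estimate requires no independence between the residual and the sample. This is why the proof needs no batches and loses no second logarithm. The proof of Theorem 2 uses only that $S$ is positive semidefinite with range inside that of $Z$. Taking $Z=I$ therefore also gives an elementary proof of the single-logarithm bound of Hariri (2026) and Yan et al. (2026) for positive semidefinite matrices.

## A. Proof of Theorem 3

We run the recursion of Section 4.3 from $W_0=\Pi$ alone. Two further estimates are needed, and both follow from (8).

*Size of the matrices $Y_s$.* Let $N(W)\le1$, and regard $Y=W-\mathcal DW$ as a column vector of length $n^2$. Take test vectors $f=(f_\omega)$ and $\phi$, with $\phi$ scalar, of norm at most one. Put $f_\omega^+(\Omega)=f_\omega(\Omega\cup\{\omega\})$. Then $f^+$ is a test vector with $\|f^+\|_2\le p^{-1/2}$. By (8), the row and entry bounds, and (6),

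$$\sum_\omega\mathbb E[Y_\omega f_\omega\phi]=\sum_\omega\mathbb E\big[W_\omega f_\omega^+(\phi+\partial_\omega\phi)\big]\le\frac{\sqrt{n\rho}+\rho\sqrt{d/p}}{\sqrt p}\le2\sqrt{n\rho/p}.$$

Since $N(W_{s-1})\le4^{1-s}$, Lemma 1 gives

$$\|Y_s\|_F\le8\cdot2^{-s}\sqrt{n\rho/p}\qquad\text{for all }s\le L,\tag{13}$$

except with probability at most $4^{-L}/3$.

*Size of $P_T(F)$.* Let $\Xi=I-p^{-1}\mathcal R_\Omega$, acting on $\mathbb R^{n^2}$. Take test vectors $f,g$ in this space of norm at most one. Applying (8) to the all-ones matrix gives

$$|\mathbb E\langle f,\Xi g\rangle|\le x+y+xy,\qquad x^2=\sum_\omega\|\partial_\omega f_\omega\|_2^2,\quad y^2=\sum_\omega\|\partial_\omega g_\omega\|_2^2.$$

We have $\|P_T(\mathbf e_i\mathbf e_j^\top)\|_F^2\le2\rho\tau$ and $\|P_{T^\perp}(\mathbf e_i\mathbf e_j^\top)\|_F^2\le\tau^2$. By (6), $x$ is thus at most $\sqrt2\,\epsilon$ when $f$ lies in the range of $P_T$, and at most $\epsilon\sqrt{\tau/\rho}$ when $f$ lies in the range of $P_{T^\perp}$. The same holds for $y$ and $g$. Hence $[\![P_T\Xi P_T]\!]\le\frac14$ and $[\![P_T\Xi P_{T^\perp}]\!]\le\frac14\sqrt{\tau/\rho}$. Lemma 1 with $s=1$ gives

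$$\|P_T\Xi P_T\|\le\tfrac12,\qquad\|P_T\Xi P_{T^\perp}\|\le\tfrac12\sqrt{\tau/\rho},$$

except with probability at most $2n^216^{-L}$. On this event, $\|P_T\mathcal R_\Omega\|^2=\|P_T\mathcal R_\Omega P_T\|\le3p/2$. For $F=PFP$ and $H=P_{T^\perp}(F)$, the identity

$$P_TF=P_T\Xi P_TF+P_T\Xi H+p^{-1}P_T\mathcal R_\Omega F$$

then yields

$$\|P_T(F)\|_F\le\sqrt{\tau/\rho}\,|H|_{tr}+3\|F\|_\Omega.\tag{14}$$

*Conclusion.* Assume (13), (14), and (10) for $W_0=\Pi$. The total failure probability is at most $(n+1)4^{-L}/3+2n^216^{-L}\le n^{1-\beta}$.

By (14) and $\tau/\rho\le n$, the last term of (11) has absolute value at most

$$\tfrac12n^{-3/2}\|P_T(F)\|_F\le\tfrac14|H|_{tr}+\|F\|_\Omega.$$

With $\lambda=9\sqrt{n\rho}$, (10)–(13) therefore give

$$|S_*+F|_{tr}\ge|S_*|_{tr}+\tfrac14|H|_{tr}-\lambda\|F\|_\Omega.$$

Take $F=\widehat S-S_*$ and $z=\|\widehat S-S\|_\Omega$, so that $\|F\|_\Omega\le z+\eta$. Optimality in (3) gives $|\widehat S|_{tr}+\lambda z^2/(2\eta)\le|S_*|_{tr}+\lambda\eta/2$. Combining these inequalities,

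$$\tfrac14|H|_{tr}+\frac\lambda{2\eta}(z-\eta)^2\le2\lambda\eta.$$

Thus $|H|_{tr}\le8\lambda\eta$ and $\|F\|_\Omega\le4\eta$. By (14),

$$\|F\|_F\le16\lambda\eta\sqrt{\tau/\rho}+12\eta\le156\sqrt{n\tau}\,\eta.$$

Since $n\tau=\mu(Z)k$, the triangle inequality completes the proof. ∎

## References

Candès, E. J. and Recht, B. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 9(6):717–772, 2009.

Candès, E. J., Romberg, J., and Tao, T. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Transactions on Information Theory*, 52(2):489–509, 2006.

Candès, E. J. and Tao, T. The power of convex relaxation: near-optimal matrix completion. *IEEE Transactions on Information Theory*, 56(5):2053–2080, 2010.

Chen, Y. Incoherence-optimal matrix completion. *IEEE Transactions on Information Theory*, 61(5):2909–2923, 2015.

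Ding, L. and Chen, Y. Leave-one-out approach for matrix completion: primal and dual analysis. *IEEE Transactions on Information Theory*, 66(11):7274–7301, 2020.

Gross, D. Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory*, 57(3):1548–1566, 2011.

Hariri, E. Optimal matrix completion. arXiv:2611.40571, 2026.

Hudson, R. L. and Parthasarathy, K. R. Quantum Ito's formula and stochastic evolutions. *Communications in Mathematical Physics*, 93:301–323, 1984.

Junge, M. and Zeng, Q. Noncommutative Bennett and Rosenthal inequalities. *Annals of Probability*, 41(6):4287–4316, 2013.

Kaas, R. and Buhrman, J. M. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34(1):13–18, 1980.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Privault, N. Stochastic analysis of Bernoulli processes. *Probability Surveys*, 5:435–483, 2008.

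Recht, B. A simpler approach to matrix completion. *JMLR*, 12:3413–3430, 2011.

Xu, M., Jin, R., and Zhou, Z.-H. Speedup matrix completion with side information: application to multi-label learning. In *NIPS*, pp. 2301–2309, 2013.

Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X., and Zhou, B. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

Yi, J., Zhang, L., Jin, R., Qian, Q., and Jain, A. K. Semi-supervised clustering by input pattern assisted pairwise similarity matrix completion. In *ICML*, 2013.
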